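# The Price of Discreteness in the Rayleigh Ratio: A Tight Cheeger Inequality for Variables with k Values

Claude

*Autonomous unpublished manuscript*

Hochbaum (2013) formulated normalized cut and its relatives as the minimization of a Rayleigh ratio over two-valued vectors that satisfy an orthogonality constraint. The spectral relaxation allows any number of values. It is determined here how much of the gap between the two can be closed by allowing $k$ freely chosen values.

Consider a connected undirected graph with positive node weights, Fiedler value $\lambda$, and largest Laplacian eigenvalue $\Lambda$. Let $\rho_k$ be the optimum with $k$ values. For all $k\ge2$ and $\kappa\ge2$, the worst value of $\rho_k/\lambda$ on graphs with $\Lambda/\lambda\le\kappa$ is shown to be $1+\Theta(\sqrt\kappa/k)$. The lower bound holds on simple unweighted graphs and applies to every $k$-valued vector, however it is computed. The matching upper bound, $\rho_k\le\lambda+30\sqrt{\lambda\Lambda}/k$, does not depend on the size of the graph. For $k=2$ it is Cheeger's inequality, up to the constant.

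The leading constant is also identified. As $\varepsilon\to0$ and $\kappa\to\infty$, the number of values needed in the worst case to come within a factor $1+\varepsilon$ of the spectral optimum is $(3/2+o(1))\sqrt\kappa/\varepsilon$.

*Subject classifications:* Cheeger inequality; discrete Rayleigh ratio; Fiedler value; graph contraction.

## 1. Introduction

In the framework of Hochbaum (2013), normalized cut (Shi and Malik 2000), uniform sparsest cut, and quantity-normalized cut are instances of one problem. A Rayleigh ratio is minimized subject to orthogonality and to the requirement that each variable equal $-b$ or $1$. Hochbaum showed that the problem without orthogonality is solved by a parametric minimum cut. Without discreteness it is an eigenvalue problem, and Cheeger's inequality bounds the effect of this relaxation.

This formulation suggests treating the number of values as a parameter. Two values give a cut, $n$ values give the Fiedler vector, and $k$ values give a segmentation into $k$ gray levels. We ask how quickly the discrete optimum approaches the spectral one.

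Rounding suggests an error that decreases as $1/k^2$. That rate is attained when no entry of the Fiedler vector is much larger than the root mean square of the entries. We construct graphs on which every $k$-valued vector has an error of order $1/k$, and we prove that no graph is worse.

### 1.1. Notation

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, with edge weights $w_{ij}\ge0$, weighted degrees $d_i$, and node weights $q_i>0$. Let $W=(w_{ij})$, $D=\operatorname{diag}(d_i)$, $Q=\operatorname{diag}(q_i)$, and $\mathcal L=D-W$. The smallest positive eigenvalue of $\mathcal L\mathbf y=\lambda Q\mathbf y$ is denoted by $\lambda$, a corresponding eigenvector by $\mathbf f$, and the largest eigenvalue by $\Lambda$. Testing on coordinate vectors gives $d_i\le\Lambda q_i$. For $Q=D$ we have $1\le\Lambda\le2$.

We write
$$\|\mathbf y\|_Q^2=\mathbf y^TQ\mathbf y,\qquad \operatorname{Var}(\mathbf y)=\min_c\|\mathbf y-c\mathbf 1\|_Q^2,\qquad R(\mathbf y)=\frac{\mathbf y^T\mathcal L\mathbf y}{\operatorname{Var}(\mathbf y)}.$$

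For functions on the line, $\|\cdot\|$ is the $L^2$ norm, and $H^1$ is the space of locally absolutely continuous $v$ with $v,v'\in L^2$. A function $v\in H^1(\mathbb R)$ vanishes at infinity and satisfies
$$\|v\|_\infty^2\le\|v\|\|v'\|,\qquad |v(x+\ell)-v(x)|\le\sqrt{|\ell|}\,\|v'\|,\qquad \|v(\cdot+\ell)-v\|\le|\ell|\,\|v'\|.$$
Logarithms are natural, and $t_+=\max\{t,0\}$.

### 1.2. The Problem

For $k\ge2$, the *$k$-valued Rayleigh problem* is
$$\rho_k=\min\left\{\frac{\mathbf y^T\mathcal L\mathbf y}{\mathbf y^TQ\mathbf y}:\ \mathbf y\ne\mathbf 0,\ \ \mathbf y^TQ\mathbf 1=0,\ \ |\{y_i:i\in V\}|\le k\right\}.$$
Adding a constant does not change the number of values. Hence $\rho_k$ is also the minimum of $R(\mathbf y)$ over nonconstant vectors with at most $k$ values.

By Lemma 3 of Hochbaum (2013), $\rho_2$ is the quantity-normalized cut value, and for $Q=D$ it is the normalized cut value. Also $\rho_2\ge\rho_3\ge\dots\ge\rho_n=\lambda$.

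The problem has an equivalent combinatorial form. Partition $V$ into between two and $k$ parts, and contract each part, adding up node weights and edge weights. Then $\rho_k$ is the least Fiedler value of such a contraction.

The worst relative gap is
$$\Gamma(k,\kappa)=\sup\{\rho_k/\lambda-1:\ \Lambda/\lambda\le\kappa\},$$
where the supremum ranges over graphs of all sizes and over all weights. Let $\Gamma_0(k,\kappa)\le\Gamma(k,\kappa)$ be the same supremum over simple unweighted graphs with $Q=D$.

### 1.3. Previous Work on Vectors with Few Values

The case $k=2$ is classical. The discrete form of the inequality of Cheeger (1970) states that if $d_i\le q_i$ for all $i$, then some nonempty $S$ with $q(S)\le q(V)/2$ has cut capacity at most $\sqrt{2\lambda}\,q(S)$ (Sinclair and Jerrum 1989). After scaling, this gives
$$\rho_2\le2\sqrt{2\lambda\Lambda}.\tag{1}$$

The closest work for larger $k$ is that of Kwok et al. (2013). They showed that a $k$-step vector yields a cut whose conductance is $O(k)$ times its Rayleigh ratio, so that $\rho_k=\Omega(\rho_2/k)$. On cycles this gives the order of our lower bound when $k$ is at most a small multiple of $\sqrt\kappa$. By (1), it gives nothing beyond $\rho_k\ge\lambda$ once $k$ exceeds a constant multiple of $\sqrt\kappa$. They also approximate an eigenvector in norm by a step vector, with an error that depends on a higher eigenvalue.

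Eigenvalue errors under contraction have been bounded in terms of how well the eigenvectors are approximated by vectors that are constant on the parts. See Djurdjevac et al. (2012) for Markov state models, Loukas (2019) for graph coarsening, and Choi and Wang (2026) for a related trace objective. A general vector has no good approximation of this kind. For example, the vector with entries $1/\sqrt i$ has squared cosine $O(k/\log n)$ with every $k$-valued vector. The vectors constructed here need not be close to $\mathbf f$.

To our knowledge, neither the upper bound for general $k$ nor the lower bound for $k\gg\sqrt\kappa$ was known.

Several of our tools are borrowed. The exponential measure is the standard extremal example for Cheeger's inequality on the line (see Bobkov and Houdré 1997). Smooth localization of an eigenvector comes from the theory of Schrödinger operators (Cycon et al. 1987). Randomly shifted grids, and the allocation of levels by Hölder's inequality, come from quantization theory (Panter and Dite 1951, Gray and Neuhoff 1998). Lemma 5 is a case of an inequality of Sz.-Nagy (1941).

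### 1.4. Summary of Main Contributions

The first result is the lower bound.

**THEOREM 1.** *For all $k\ge2$ and $\kappa\ge2$,*
$$\Gamma_0(k,\kappa)\ge\frac{\sqrt\kappa}{100\,k}.$$

The second shows that it is tight over the whole range of parameters.

**THEOREM 2.** *For every connected undirected graph with positive node weights and every $k\ge2$,*
$$\lambda\le\rho_k\le\lambda+\frac{30\sqrt{\lambda\Lambda}}{k}.$$
*In particular, $\Gamma(k,\kappa)\le30\sqrt\kappa/k$.*

The third identifies the constant.

**THEOREM 3.** *As $k/\sqrt\kappa\to\infty$, uniformly in $\kappa\ge2$,*
$$\Big(\frac32-o(1)\Big)\Big(1-\frac1\kappa\Big)\frac{\sqrt\kappa}{k}\ \le\ \Gamma_0(k,\kappa)\ \le\ \Gamma(k,\kappa)\ \le\ \Big(\frac32+o(1)\Big)\frac{\sqrt\kappa}{k}.$$

### 1.5. Overview and Organization of Paper

In §2 we construct the examples and reduce their analysis to an inequality on the line. That inequality is proved in §3, which completes both lower bounds. Section 4 proves Theorem 2 with a sweep that moves several thresholds together. Section 5 proves the upper bound of Theorem 3. Section 6 gives two consequences, and §7 concludes.

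## 2. The Graphs with a Large Gap

The graphs are sampled from a model on an interval. Its nearly optimal functions grow like $e^x$ under a slowly varying envelope. A wide envelope spans many orders of magnitude, so $k$ values approximate the function poorly. A narrow envelope is steep, which also increases the ratio.

To express this tradeoff, call $u\in L^2(\mathbb R)$ an *$r$-level function* if $e^x|u(x)|$ takes at most $r$ nonzero values. For $0<\alpha<1$, let
$$J_r(\alpha)=\inf\frac{\|u-v\|^2+\alpha\|v'\|^2}{\|u\|^2},\tag{2}$$
where $u\ne0$ is an $r$-level function and $v\in H^1(\mathbb R)$. This quantity is nondecreasing in $\alpha$.

### 2.1. The Model on an Interval

Fix $X>0$. Let $d\mu=e^{-2x}dx$ on $[0,X]$, and let $\tau=\alpha/(1-\alpha)$. For $g\in L^2(\mu)$ define
$$\mathcal E(g)=\min_{F\in H^1[0,X]}\int\big((g-F)^2+\tau F'^2\big)\,d\mu,\qquad \operatorname{Var}_\mu(g)=\min_c\int(g-c)^2d\mu.\tag{3}$$

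**LEMMA 1.**

1. *For every $g$, $\ \alpha\operatorname{Var}_\mu(g)\le\mathcal E(g)\le\operatorname{Var}_\mu(g)$.*
2. *If $g$ takes at most $k$ values, then $\mathcal E(g)\ge\big(\alpha+(1-\alpha)J_{k+1}(\alpha)\big)\operatorname{Var}_\mu(g)$.*
3. *Some continuous nonconstant $g$ has $\mathcal E(g)\le(\alpha+o(1))\operatorname{Var}_\mu(g)$ as $X\to\infty$.*

PROOF. Taking $F$ constant gives the upper bound in part 1.

For functions $g,F$ on the whole line, put $u=e^{-x}g$ and $v=e^{-x}F/(1-\alpha)$. If $u\in L^2$ and $v\in H^1$, then $\int vv'=0$, and therefore
$$\begin{aligned}\int_{\mathbb R}\big((g-F)^2+\tau F'^2\big)e^{-2x}dx&=\|u-(1-\alpha)v\|^2+\alpha(1-\alpha)\big(\|v\|^2+\|v'\|^2\big)\\&=\alpha\|u\|^2+(1-\alpha)\big(\|u-v\|^2+\alpha\|v'\|^2\big).\end{aligned}\tag{4}$$

Given $g$, let $F$ attain (3). Subtract $F(0)$ from both functions. Then extend both by $0$ to the left of the interval and by $F(X)$ to the right. The left side of (4) now equals $\mathcal E(g)$, and $\|u\|^2\ge\operatorname{Var}_\mu(g)$. This proves part 1. If the original $g$ takes at most $k$ values, then $u$ is a $(k+1)$-level function, and part 2 follows.

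For part 3, let $u=v$ be one arch of a sine function, supported on $[X/2,X]$ and of norm one. Let $g=e^xu$. By (4), $\mathcal E(g)\le\alpha+4\pi^2/X^2$. By Cauchy–Schwarz, $\operatorname{Var}_\mu(g)\ge1-\mu([X/2,X])/\mu([0,X])$, which tends to one. Q.E.D.

### 2.2. From the Model to Unweighted Graphs

**LEMMA 2.** *For $k\ge2$ and $\kappa\ge2$, $\ \Gamma_0(k,\kappa)\ge(\kappa-1)J_{k+1}(1/\kappa)$.*

PROOF. Fix $\alpha\in(1/\kappa,1)$ and $X$. The inner product
$$[F,H]=\int(FH+\tau F'H')\,d\mu$$
is equivalent to the usual one on $H^1[0,X]$. Hence $\|H\|_\infty^2\le C[H,H]$ for a constant $C=C(\alpha,X)$. The minimizer $F$ in (3) is unique, and is characterized by $[F,H]=\int gH\,d\mu$ for all $H$. It depends linearly on $g$, and $\mathcal E(g)=\int g^2d\mu-[F,F]$.

Partition $[0,X]$ into intervals $I_1,\dots,I_n$ of equal $\mu$-measure $m$. Let $F_i$ be the minimizer for the indicator of $I_i$. Then $\sum_iF_i=1$. Also $F_i\ge0$, because $|F_i|$ does at least as well in (3). Set
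$$\omega_{ij}=[F_i,F_j]=\int_{I_i}F_j\,d\mu\ge0,\qquad\text{so that}\quad\sum_j\omega_{ij}=m.$$
From $\omega_{ii}\le m\|F_i\|_\infty\le m\sqrt{C\omega_{ii}}$ we get $\omega_{ii}\le Cm^2$. By Cauchy–Schwarz, $\omega_{ij}\le Cm^2$ for all $i,j$. If $g_{\mathbf y}$ is the function equal to $y_i$ on $I_i$, then
$$\mathcal E(g_{\mathbf y})=m\sum_iy_i^2-\sum_{i,j}\omega_{ij}y_iy_j=\sum_{i<j}\omega_{ij}(y_i-y_j)^2.$$

Form a simple graph by including each edge $[i,j]$ independently with probability $\omega_{ij}/(Cm^2)$. Put $\Delta=1/(Cm)=\Theta(n)$. Each expected degree is within one of $\Delta$, and
$$\mathbf y^T(\mathbb E\mathcal L)\mathbf y=\Delta\,\mathcal E(g_{\mathbf y})/m.$$

Two events hold with probability tending to one as $n\to\infty$. First, all degrees equal $(1+o(1))\Delta$, by Hoeffding's inequality. Second, $W-\mathbb EW$ has operator norm $o(n)$, because $\mathbb E\operatorname{tr}(W-\mathbb EW)^4=O(n^3)$. Choose a graph for which both hold, and let $Q=D$. Then $\mathcal L-\mathbb E\mathcal L$ has norm $o(\Delta)$.

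Shift any nonconstant $\mathbf y$ so that $\sum_i y_i=0$. Then $\operatorname{Var}_\mu(g_{\mathbf y})=m\sum_iy_i^2$ and $\operatorname{Var}(\mathbf y)=(1+o(1))\Delta\sum_iy_i^2$. Consequently, uniformly over nonconstant vectors,
$$R(\mathbf y)=\frac{\mathcal E(g_{\mathbf y})}{\operatorname{Var}_\mu(g_{\mathbf y})}+o(1).$$

The function in Lemma 1(3) is an $L^2(\mu)$ limit of functions $g_{\mathbf y}$, and $\mathcal E$ is a bounded quadratic form. Thus, for any $\eta>0$, taking first $X$ and then $n$ large gives a graph with
$$|\lambda-\alpha|\le\eta,\qquad\Lambda\le1+\eta,\qquad\rho_k\ge\alpha+(1-\alpha)J_{k+1}(\alpha)-\eta.$$
The graph is connected, since $R$ is positive on all nonconstant vectors. For small $\eta$ it satisfies $\Lambda/\lambda\le\kappa$. Letting $\eta\to0$ gives $\Gamma_0(k,\kappa)\ge(1/\alpha-1)J_{k+1}(1/\kappa)$. Finally, let $\alpha$ decrease to $1/\kappa$. Q.E.D.

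## 3. The Lower Bound on the Line

Throughout this section $u$ is an $r$-level function, $v\in H^1(\mathbb R)$, and
$$a=\|u-v\|,\qquad b=\|v'\|.$$
Let $A$ consist of zero and the values of $e^x|u(x)|$.

The function $e^x|u|$ need not be monotone, and it may return to the same value many times. To account for this, we transfer the mass of $v^2$ from positions to values. Put $F(x)=e^x|v(x)|$ and
$$P(s)=2e^{2s}\int_{\{x:\,F(x)>e^s\}}e^{-2x}dx.$$
For $0<\delta\le1/2$, the truncated relative distance from $e^s$ to the available values is
$$\sigma(s)=\min\{\delta,\ e^{-s}\operatorname{dist}(e^s,A)\}.$$

**LEMMA 3.** *For $0<\delta\le1/2$ and $\theta>0$,*
$$\int\sigma^2P\,ds\le a^2+\delta ab,\tag{5}$$
$$\int_{\{|v|\le\theta\}}v^2\,dx\le2.2\,r\delta\min\{\theta^2,2\|v\|^2\}+\frac{a^2}{\delta^2}+\frac{ab}{\delta}.\tag{6}$$

PROOF. Let $h(t)=\sigma(\log t)$ for $t>0$, let $h(0)=0$, and let $H(t)=\int_0^th(z)^2z\,dz$. Fubini's theorem and integration by parts give
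$$\int\sigma^2P\,ds=2\int H(F)e^{-2x}dx=\int h(F)^2\,|v|\,\big(|v|+|v|'\big)\,dx.$$
The boundary terms vanish because $H(F)e^{-2x}\le v^2$. Now $h\le\delta$, and
$$h(F)|v|\le e^{-x}\operatorname{dist}(F,A)\le|u-v|.$$
Cauchy–Schwarz yields (5).

Define $P_\theta\le P$ by restricting the integral in $P$ to points with $|v(x)|\le\theta$. By Fubini's theorem, $\int P_\theta\,ds$ is the left side of (6). On the restricted domain we have both $x>s-\log\theta$ and $e^{2s-2x}<v(x)^2$. Hence $P_\theta\le\min\{\theta^2,2\|v\|^2\}$.

The set $\{\sigma<\delta\}$ is covered by $r$ intervals, each of length
$$\log\frac{1+\delta}{1-\delta}\le2\delta\log3\le2.2\,\delta.$$
This gives the first term of (6). Outside that set $\sigma=\delta$, and (5) gives the other two terms. Q.E.D.

### 3.1. A Bound for All Parameters

**LEMMA 4.** $J_r(\alpha)\ge\min\{\sqrt\alpha/(13r),\ 1/121\}$.

PROOF. If $v=0$, the ratio in (2) is one. Otherwise scale so that $\|v\|=1$. Then $b>0$ and $\|u\|\le1+a$. If $a\ge1/10$, the ratio is at least $a^2/(1+a)^2\ge1/121$.

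Suppose $a<1/10$. We claim that $ab\ge1/(20r)$. To prove this we may assume $ab<1/5$. Since $\|v\|_\infty^2\le b$, inequality (6) with $\theta=\sqrt b$ gives
$$1\le2.2\,r\delta\min\{b,2\}+a^2/\delta^2+ab/\delta\qquad(0<\delta\le1/2).$$
In particular $a>0$. Choose
$$\delta=\frac{5ab}{\min\{b,2\}}=\max\{5a,\ 5ab/2\}\le\frac12.$$
Then $1\le11rab+1/25+2/5$, which proves the claim.

The ratio in (2) is therefore at least $2\sqrt\alpha\,ab/1.21\ge\sqrt\alpha/(13r)$. Q.E.D.

PROOF OF THEOREM 1. Let $\alpha=1/\kappa$. We have $k+1\le3k/2$ and $\sqrt\alpha/k\le1/(2\sqrt2)$. Lemma 4 thus gives $J_{k+1}(\alpha)\ge\sqrt\alpha/(43k)$. Apply Lemma 2, using $\kappa-1\ge\kappa/2$. Q.E.D.

### 3.2. The Leading Constant

**LEMMA 5 (SZ.-NAGY 1941).** *If $\varphi\in H^1(\mathbb R)$ is nonnegative and has compact support, then*
$$\|\varphi'\|^2\Big(\int\varphi^{2/3}\Big)^3\ge\frac{27}{4}\|\varphi\|^4.$$

PROOF. Assume $\varphi\ne0$, and let $M=\max\varphi$ and $S=\int\varphi^{2/3}$. Since $\varphi$ rises from $0$ to $M$ and returns to $0$,
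$$M^2=2\int_0^M\!\sqrt{M^{4/3}t^{2/3}-t^2}\,dt\le\int|\varphi'|\sqrt{M^{4/3}\varphi^{2/3}-\varphi^2}\le\|\varphi'\|\sqrt{M^{4/3}S-\|\varphi\|^2}.$$
With $z=M^{4/3}$, this reads $\|\varphi\|^2\le zS-z^3/\|\varphi'\|^2$. The maximum of the right side over $z\ge0$ is $2S^{3/2}\|\varphi'\|/\sqrt{27}$. Q.E.D.

**LEMMA 6.** *As $T=r\sqrt\alpha\to\infty$, uniformly in $\alpha\in(0,1)$,*
$$J_r(\alpha)\ge(3/2-o(1))\sqrt\alpha/r.$$

PROOF. Let $\|u\|=1$. We may assume $a^2+\alpha b^2\le2\sqrt\alpha/r$. Then
$$a^2\le2T/r^2,\qquad b^2\le2/T,\qquad ab\le2/r.$$
As $T\le r$, it follows that $\|v\|=1+o(1)$ and $\|v\|_\infty=o(1)$. Set $\theta=T^{-1/3}$ and $\varphi=(|v|-2\theta)_+$. This function has compact support, and $\|\varphi'\|\le b$.

*Step 1: $\|\varphi\|=1+o(1)$.* Apply (6) with threshold $T^{-3/10}$ and with $\delta=T^{11/20}/r$. The right side is at most
$$2.2\,T^{-1/20}+2T^{-1/10}+2T^{-11/20}=o(1).$$
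Wherever $|v|>T^{-3/10}$, we have $\varphi\ge(1-2T^{-1/30})|v|$. Since $\varphi\le|v|$ everywhere, the assertion follows.

*Step 2: $P(s)\ge(|v(s)|-\theta)_+^2$ for all $s$.* Suppose $|v(s)|>\theta$, and let $c=|v(s)|-b\sqrt{\log T}$. For large $T$ we have $b\sqrt{\log T}+1/T\le\theta$, and so $1/T<c\le1$.

On $[s,s+\log T]$ we have $|v|\ge c$. Hence $F>e^s$ on $(s-\log c,\ s+\log T]$. Integrating over this interval gives
$$P(s)\ge c^2-T^{-2}\ge(c-1/T)^2\ge(|v(s)|-\theta)^2.$$

*Step 3: counting the values.* Now take $\delta=T^{5/6}/r=o(1)$, and partition the line into intervals of length $\delta$. On each of them, $v$ varies by at most $b\sqrt\delta\le\theta$. Retain the intervals $I$ with $m_I=\sup_I\varphi>0$.

On a retained interval $|v|\ge m_I+\theta$, so $P\ge m_I^2$ there by Step 2. The number of retained intervals is at most $\|v\|^2/(\delta\theta^2)=O(rT^{-1/6})$. The logarithms of the nonzero elements of $A$ cut each retained $I$ into some number $n_I$ of pieces, and therefore
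$$\sum_In_I\le(1+o(1))r.$$

If $s$ is at distance $d$ from the nearer end of its piece, then $\sigma(s)\ge1-e^{-d}\ge(1-\delta)d$. On a piece of length $\ell$, the integral of $d^2$ is $\ell^3/12$. By convexity,
$$\int_I\sigma^2P\,ds\ge(1-\delta)^2\,\frac{m_I^2\delta^3}{12n_I^2}.$$
Hölder's inequality gives
$$S:=\int\varphi^{2/3}\le\sum_I\delta m_I^{2/3}\le\Big(\sum_I\frac{m_I^2\delta^3}{n_I^2}\Big)^{1/3}\Big(\sum_In_I\Big)^{2/3}.$$
Together with (5), these inequalities imply
$$a^2+\delta ab\ge(1-o(1))\frac{S^3}{12r^2}.$$
The term $\delta ab\le2T^{5/6}/r^2$ is $o(\sqrt\alpha/r)$.

*Step 4: combining the two costs.* By the arithmetic–geometric mean inequality and Lemma 5,
$$\frac{S^3}{12r^2}+\alpha\|\varphi'\|^2\ge2\sqrt{\frac{\alpha}{12r^2}\cdot\frac{27}{4}}\ \|\varphi\|^2=\frac32\cdot\frac{\sqrt\alpha}{r}\,\|\varphi\|^2.$$
Steps 1 and 3 now give $a^2+\alpha b^2\ge(3/2-o(1))\sqrt\alpha/r$. Q.E.D.

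Lemmas 2 and 6, with $r=k+1$ and $\alpha=1/\kappa$, prove the lower bound in Theorem 3.

## 4. A Sweep with Several Thresholds

Both upper bounds use the following standard identity.

**LEMMA 7.** *If $y_i=h_if_i$ for real numbers $h_i$, then*
$$\mathbf y^T\mathcal L\mathbf y-\lambda\|\mathbf y\|_Q^2=\sum_{[i,j]\in E}w_{ij}f_if_j(h_i-h_j)^2.\tag{7}$$

PROOF. For each edge,
$$(h_if_i-h_jf_j)^2=(f_i-f_j)(h_i^2f_i-h_j^2f_j)+f_if_j(h_i-h_j)^2.$$
Multiply by $w_{ij}$ and sum. Since $\mathcal L\mathbf f=\lambda Q\mathbf f$, the first terms add up to $\lambda\sum_iq_ih_i^2f_i^2$. Q.E.D.

We also use the following consequence of $|\ell|\le2|\sinh(\ell/2)|$:
$$f_if_j\log^2(f_i/f_j)\le(f_i-f_j)^2\qquad\text{when } f_if_j>0.\tag{8}$$

The sweep uses thresholds in geometric progression. For $k\ge3$, let $m=\lfloor(k-1)/2\rfloor$ and $\omega=\pi^2/k$. For a spacing $\delta>0$, define
$$u(x)=\sum_{j=1}^mc_je^{j\delta-x}\,\mathbb 1[x\ge j\delta],\qquad c_j=\sin\frac{\pi j}{m+1}.$$

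**LEMMA 8.** *With $\nu=\omega^2/\delta^2$, for every real $\ell$,*
$$\frac{\|u(\cdot+\ell)-u\|^2}{\|u\|^2}\le\nu\ell^2+(1+\nu)\min\{\delta^2,\ \sqrt2\,\delta|\ell|\}.$$

PROOF. The Fourier transform of $u$ is $C(\xi)/(1+\mathrm i\xi)$, where $C(\xi)=\sum_jc_je^{-\mathrm ij\delta\xi}$ has period $2\pi/\delta$. Let $\mathbb E$ denote expectation over $\xi\in[-\pi/\delta,\pi/\delta]$ with density proportional to $|C(\xi)|^2$. Write $\xi_l=\xi+2\pi l/\delta$. By Plancherel's theorem, the ratio to be bounded equals
$$\mathbb E\sum_{l\in\mathbb Z}\frac{4\sin^2(\xi_l\ell/2)}{1+\xi_l^2}\ \Big/\ \mathbb E\sum_{l\in\mathbb Z}\frac1{1+\xi_l^2}.$$

On the range of $\xi$ we have $|\delta\xi|\le(\pi/2)|1-e^{\mathrm i\delta\xi}|$. Parseval's identity, with $c_0=c_{m+1}=0$ and $m+1\ge k/2$, gives
$$\mathbb E\xi^2\le\frac{\pi^2}{4\delta^2}\cdot\frac{\sum_{j=0}^m(c_{j+1}-c_j)^2}{\sum_jc_j^2}=\frac{\pi^2}{\delta^2}\sin^2\frac{\pi}{2(m+1)}\le\nu.$$
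The denominator is at least $p=\mathbb E(1+\xi^2)^{-1}$, and $p\ge1/(1+\nu)$ by Jensen's inequality.

In the numerator, the term $l=0$ contributes at most $\ell^2(1-p)$. The $j$th smallest of the numbers $|\xi_l|$, $l\ne0$, is at least $j\pi/\delta$. The other terms therefore contribute at most
$$\sum_{j\ge1}\min\Big\{\ell^2,\frac{4\delta^2}{\pi^2j^2}\Big\}\le\min\Big\{\frac{2\delta^2}{3},\ \frac{4\delta|\ell|}{\pi}\Big\}.$$
The second bound here follows by comparison with an integral. Dividing by $p$ proves the lemma. Q.E.D.

PROOF OF THEOREM 2. For $k=2$ the result follows from (1). Let $k\ge3$, and scale the edge weights so that $\Lambda=1$. Then $d_i\le q_i$.

Let $V^+=\{i:f_i>0\}$, let $E^+$ be the set of edges within $V^+$, and let $\mathbf f^+$ be the positive part of $\mathbf f$. The eigenvector equation gives
$$\sum_{E^+}w_{ij}(f_i-f_j)^2\le\sum_Ew_{ij}(f_i^+-f_j^+)(f_i-f_j)=\lambda\|\mathbf f^+\|_Q^2.$$
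On $E^+$, put $\beta_{ij}=w_{ij}f_if_j/\|\mathbf f^+\|_Q^2$ and $\ell_{ij}=\log(f_i/f_j)$. Then
$$\sum\beta_{ij}\ell_{ij}^2\le\lambda,\qquad\sum\beta_{ij}\le\frac12,\qquad\sum\beta_{ij}|\ell_{ij}|\le\sqrt{\lambda/2}.\tag{9}$$
The first inequality uses (8). The second uses $2f_if_j\le f_i^2+f_j^2$ and $d_i\le q_i$. The third follows from the first two by Cauchy–Schwarz.

For $t\in\mathbb R$ and $i\in V^+$, let $h_i(t)=u(\log f_i-t)$. The numbers
$$h_i(t)f_i=e^t\sum_{j=1}^mc_je^{j\delta}\,\mathbb 1[f_i\ge e^{t+j\delta}]\tag{10}$$
are nonnegative and take at most $m$ nonzero values. By Lemma 8 and (9),
$$\frac{\int\sum_{E^+}w_{ij}f_if_j(h_i(t)-h_j(t))^2\,dt}{\int\sum_{V^+}q_if_i^2h_i(t)^2\,dt}\le\lambda\nu+(1+\nu)\min\{\delta^2,\ \delta\sqrt\lambda\}.$$

If $\omega\ge\sqrt\lambda$, choose $\delta=\omega$. Otherwise choose $\delta^2=\omega\sqrt\lambda$. In both cases $\nu\le1$, and each of $\lambda\nu$ and $\min\{\delta^2,\delta\sqrt\lambda\}$ is at most $\omega\sqrt\lambda$. Hence there is a $t$ for which the $h_i=h_i(t)$ are not all zero and
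$$\sum_{E^+}w_{ij}f_if_j(h_i-h_j)^2\le3\omega\sqrt\lambda\sum_{V^+}q_if_i^2h_i^2.\tag{11}$$

Apply the same construction to $-\mathbf f$ to define $h_i$ on $V^-=\{i:f_i<0\}$. Put $h_i=0$ on the remaining nodes. Inequality (11) is homogeneous, so we may rescale the $h_i$ on $V^-$ until the vector $y_i=h_if_i$ satisfies $\mathbf y^TQ\mathbf 1=0$.

This vector takes at most $2m+1\le k$ values. Edges that lie within neither $V^+$ nor $V^-$ make a nonpositive contribution to (7). Adding the two instances of (11) gives
$$R(\mathbf y)\le\lambda+3\pi^2\sqrt\lambda/k\le\lambda+30\sqrt\lambda/k.\qquad\text{Q.E.D.}$$

REMARK 1. The proof is constructive. Up to a scalar factor, the vector (10) changes at no more than $nm$ values of $t$. Given $\mathbf f$, $\lambda$, and $\Lambda$, it suffices to test $O(nk)$ candidates.

## 5. The Upper Bound with Constant 3/2

To complete Theorem 3, we localize $\mathbf f$ with an extremal function of Lemma 5 and then round without bias.

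Let $\Lambda/\lambda\le\kappa$. Scale so that $q(V)=1$, $\|\mathbf f\|_Q=1$, and $\lambda=1/\kappa$. Then $\Lambda\le1$. Put $T=k\sqrt\lambda\le k$. All error terms below are uniform over graphs as $T\to\infty$.

With $\bar y=\sum_iq_iy_i$, we have $\operatorname{Var}(\mathbf y)=\|\mathbf y\|_Q^2-\bar y^2$. The quadratic form
$$B(\mathbf y)=\mathbf y^T\mathcal L\mathbf y-\lambda\operatorname{Var}(\mathbf y)$$
satisfies $0\le B(\mathbf y)\le\|\mathbf y\|_Q^2$. We need a nonconstant vector with at most $k$ values for which $B/\operatorname{Var}\le(3/2+o(1))\sqrt\lambda/k$.

Set $L=\sqrt{3T/2}$, and define
$$\varphi(x)=\sqrt{\frac3{4L}}\,\cos^{3/2}(x/L)\quad\text{for }|x|\le\pi L/2,$$
with $\varphi=0$ elsewhere. Direct computation gives
$$\|\varphi\|=1,\qquad\|\varphi'\|^2=\frac9{8L^2},\qquad\Big(\int\varphi^{2/3}\Big)^3=6L^2,\qquad\|\varphi'\|_\infty=O(L^{-3/2}).$$
Let $M=T^{1/8}$ and $z_i=\operatorname{sign}(f_i)\log\max\{1,|f_i|/M\}$. For $t\in\mathbb R$, define $\mathbf g^t$ by $g_i^t=f_i\,\varphi(z_i-t)$.

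**LEMMA 9.** *We have*
$$\int\operatorname{Var}(\mathbf g^t)\,dt=1-o(1),\qquad\int B(\mathbf g^t)\,dt\le\Big(\frac34+o(1)\Big)\frac{\sqrt\lambda}{k}.$$

PROOF. First, $\int\|\mathbf g^t\|_Q^2\,dt=1$. Since $\bar f=0$,
$$\bar g^t=\sum_iq_if_i\big(\varphi(z_i-t)-\varphi(-t)\big).$$
Minkowski's inequality and $|z_i|\le|f_i|/M$ give
$$\Big(\int(\bar g^t)^2dt\Big)^{1/2}\le\|\varphi'\|\sum_iq_i|f_i||z_i|\le\|\varphi'\|/M.$$
This proves the first assertion.

In (7), discard the edges with $f_if_j\le0$. On the others, $|z_i-z_j|\le|\log(f_i/f_j)|$. By (8),
$$\int B(\mathbf g^t)\,dt\le\|\varphi'\|^2\sum_Ew_{ij}(f_i-f_j)^2+\lambda\int(\bar g^t)^2dt\le(1+M^{-2})\lambda\|\varphi'\|^2.$$
Finally, $\lambda\|\varphi'\|^2=\frac34\sqrt\lambda/k$. Q.E.D.

**LEMMA 10.** *For large $T$ there are random vectors $\mathbf e^t$ of mean zero such that $\mathbf g^t+\mathbf e^t$ always takes at most $k$ values, and*
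$$\int\mathbb E\|\mathbf e^t\|_Q^2\,dt\le\Big(\frac34+o(1)\Big)\frac{\sqrt\lambda}{k}.$$

PROOF. Suppose a set of numbers lies in an interval of length $\ell$, and let $p>0$ be real. Round each number to the nearest point of one uniformly shifted grid with spacing $\ell/p$. At most $p+2$ values result. Each error has mean zero and variance $\ell^2/(12p^2)$. When $\ell=0$, no rounding is needed. We apply this operation separately to classes of nodes.

*The classes.* Divide $[-\pi L/2,\pi L/2)$ into $N=\lceil T^{3/4}\rceil$ half-open intervals $I$ of common length $\gamma=O(T^{-1/4})$. Put
$$\psi_I=\sup_I\varphi+\|\varphi'\|_\infty,\qquad S=\sum_I\gamma\psi_I^{2/3}.$$
On $I$ we have $\varphi\le\psi_I\le\varphi+O(L^{-3/2})$. Thus $S=\int\varphi^{2/3}+O(1)$, and $S^3=(6+o(1))L^2$.

Fix $t$. The *central class* consists of the nodes with $z_i=0$. The other nodes are grouped by the sign of $z_i$ and by the interval $I$ containing $z_i-t$. A node belonging to no class has $g_i^t=0$ and is left unchanged. Only an interval containing $-t$ can give two nonempty classes.

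The values $g_i^t$ in the central class lie in an interval of length $2M\varphi(-t)$. In a class belonging to $I$, let $f_*$ be the largest $|f_i|$. For members $i,j$ of this class, $f_*\le e^\gamma|f_i|$ and
$$|g_i^t-g_j^t|\le|f_i-f_j|\sup_I\varphi+f_*\gamma\|\varphi'\|_\infty\le f_*\gamma\psi_I.$$
We use these two bounds as the respective lengths $\ell$.

*The number of values.* For the central class use $p_0=kT^{-1/8}$. Let $k'=k-2p_0$, and for a class belonging to $I$ use
$$p_I=k'\gamma\psi_I^{2/3}/S.$$
Then $\sum_Ip_I=k'$ and $\max_Ip_I=O(k/L)$. For large $T$, the total number of values is at most
$$k'+p_0+\max_Ip_I+2N+5=k-p_0+O(kT^{-1/4})\le k.$$

*The error.* A central node has
$$\int\mathbb E(e_i^t)^2dt=\frac{M^2}{3p_0^2}=\frac{\sqrt T}{3k^2}=o(\sqrt\lambda/k).$$
Any other node belongs to a class of $I$ for a set of $t$ of measure $\gamma$. For such a node,
$$\int\mathbb E(e_i^t)^2dt\le\sum_I\gamma\,\frac{e^{2\gamma}f_i^2\gamma^2\psi_I^2}{12p_I^2}=\frac{e^{2\gamma}S^3}{12k'^2}f_i^2=\Big(\frac34+o(1)\Big)\frac{\sqrt\lambda}{k}f_i^2.$$
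Multiplying by $q_i$ and summing proves the lemma. Q.E.D.

PROOF OF THEOREM 3. The lower bound was proved in §3. For the upper bound, let $\mathbf y^t=\mathbf g^t+\mathbf e^t$. The errors have mean zero, so
$$\mathbb EB(\mathbf y^t)\le B(\mathbf g^t)+\mathbb E\|\mathbf e^t\|_Q^2,\qquad\mathbb E\operatorname{Var}(\mathbf y^t)\ge\operatorname{Var}(\mathbf g^t).$$
By Lemmas 9 and 10,
$$\int\mathbb EB(\mathbf y^t)\,dt\le\Big(\frac32+o(1)\Big)\frac{\sqrt\lambda}{k}\int\mathbb E\operatorname{Var}(\mathbf y^t)\,dt.$$
Since $B\ge0$, some $t$ and some outcome give a nonconstant vector with $B/\operatorname{Var}\le(3/2+o(1))\sqrt\lambda/k$. Dividing by $\lambda=1/\kappa$ completes the proof. Q.E.D.

## 6. Consequences

Let $K(\varepsilon,\kappa)$ be the least $k\ge2$ for which $\rho_k\le(1+\varepsilon)\lambda$ holds whenever $\Lambda/\lambda\le\kappa$.

**COROLLARY 1.** *For $0<\varepsilon\le1$ and $\kappa\ge2$,*
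$$\frac{\sqrt\kappa}{100\,\varepsilon}\le K(\varepsilon,\kappa)\le\Big\lceil\frac{30\sqrt\kappa}{\varepsilon}\Big\rceil.$$
*As $\varepsilon\to0$ and $\kappa\to\infty$, at any relative rate, $K(\varepsilon,\kappa)=(3/2+o(1))\sqrt\kappa/\varepsilon$. Both statements also hold if only simple unweighted graphs with $Q=D$ are considered.*

PROOF. Theorems 1 and 2 give the displayed bounds. They imply that $K/\sqrt\kappa\to\infty$ as $\varepsilon\to0$. Apply the lower bound of Theorem 3 at $k=K$ and its upper bound at $k=K-1$. Q.E.D.

**COROLLARY 2.** *Let $k\ge2$. Every finite irreducible reversible Markov chain with spectral gap $\lambda$ has a stationary aggregation onto between two and $k$ states whose spectral gap lies in $[\lambda,\ \lambda+43\sqrt\lambda/k]$.*

PROOF. Let $q_i$ be the stationary probabilities and $w_{ij}$ the stationary flows. The spectral gap, which is one minus the second largest eigenvalue, is then the Fiedler value, and $\Lambda\le2$. Stationary aggregation is the contraction of §1.2. Apply Theorem 2, with $30\sqrt2<43$. Q.E.D.

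## 7. Conclusions

With $k$ values in place of two, the worst relative gap between the Rayleigh problem and its spectral relaxation is of order $\sqrt\kappa/k$. The obstruction lies in the optimum itself, so neither a flow-based method nor a better rounding rule can avoid it. A sweep over the Fiedler vector attains this order on every graph. A randomized rounding attains the constant $3/2$, which is optimal when both $\kappa$ and $k/\sqrt\kappa$ tend to infinity.

The examples are dense, and their size grows with $k$ and $\kappa$. We do not determine the gap for the grid graphs used in image segmentation, or the exact leading constant for a fixed $\kappa$.

## References

Bobkov SG, Houdré C (1997) Isoperimetric constants for product probability measures. *Ann. Probab.* 25(1):184–205.

Cheeger J (1970) A lower bound for the smallest eigenvalue of the Laplacian. Gunning RC, ed. *Problems in Analysis* (Princeton University Press, Princeton, NJ), 195–199.

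Choi MCH, Wang Y (2026) Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466.

Cycon HL, Froese RG, Kirsch W, Simon B (1987) *Schrödinger Operators* (Springer, Berlin).

Djurdjevac N, Sarich M, Schütte C (2012) Estimating the eigenvalue error of Markov state models. *Multiscale Model. Simul.* 10(1):61–81.

Gray RM, Neuhoff DL (1998) Quantization. *IEEE Trans. Inform. Theory* 44(6):2325–2383.

Hochbaum DS (2013) A polynomial time algorithm for Rayleigh ratio on discrete variables: Replacing spectral techniques for expander ratio, normalized cut, and Cheeger constant. *Oper. Res.* 61(1):184–198.

Kwok TC, Lau LC, Lee YT, Oveis Gharan S, Trevisan L (2013) Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. *Proc. 45th ACM Sympos. Theory Comput.* arXiv:1301.5584.

Loukas A (2019) Graph reduction with spectral and cut guarantees. *J. Machine Learn. Res.* 20(116):1–42.

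Panter PF, Dite W (1951) Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39(1):44–48.

Shi J, Malik J (2000) Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Machine Intelligence* 22(8):888–905.

Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.* 82(1):93–133.

Sz.-Nagy B (1941) Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10:64–74.
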